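\documentclass[12pt]{article}

\usepackage[margin=1.25in]{geometry}
\usepackage{amsthm,amsfonts,amssymb,amsmath}
\usepackage{microtype}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\done}{\hfill\rule{.125in}{.125in}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}

\begin{document}

\thispagestyle{empty}

\begin{center}
{\LARGE Equilibrium Flows in Large Random Markets}

\bigskip

Claude. Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent{\bf Abstract~~}
Galichon, Samuelson and Vernet (2022) showed that Hall's condition yields an equilibrium in a bipartite network with nonlinear connection functions. We describe the equilibria when each node is a large population and each pair of agents has its own random connection function, the upper envelope of a Poisson family. We assume the strict form of Hall's condition, and monotonicity, regularity and growth conditions on the Poisson intensities. A nonlinear version of the M\'ezard--Parisi equation then has exactly one solution at each price level. With probability exponentially close to one, any given solution is approximated by an exact equilibrium, and the flow of every equilibrium matching with a non-extreme price level is close to the flow of some solution. The limiting flows coincide when utility is transferable. Otherwise they can form a continuum.

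\bigskip

{\small\tableofcontents}

\clearpage
\setcounter{page}{1}

\section{Introduction}

Galichon, Samuelson and Vernet \cite{GSV} prove the existence of equilibrium flows by passing to a bipartite problem and fixing the price at a ground node. With transferable utility, the choice of that price is a normalization. With nonlinear connection functions it can change who trades with whom, and in general no linear program identifies the outcome. This paper determines the outcome in large markets whose connection functions are drawn independently for each pair of agents, from the Poisson model of Section \ref{model}. Under Assumptions \ref{hall}--\ref{regular}, the limit is a single curve, described by explicit equations (Theorem \ref{curve}). Every point of the curve is approached by exact equilibria, and the flow of every equilibrium matching with a non-extreme price level approaches the curve (Theorem \ref{limit}).

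The two polar cases have separate literatures. With transferable utility, this is the random assignment problem. Its limit was predicted by M\'ezard and Parisi \cite{MP} and established by Aldous \cite{Aldous}, and for other cost distributions by W\"astlund \cite{Wastlund} and Larsson \cite{Larsson}. Salez \cite{Salez} proved uniqueness for the limiting equation with power-law costs of exponent greater than one. Without transfers, Pittel \cite{Pittel} found that the stable matchings spread along a hyperbola, and Ashlagi, Braverman and Zhao \cite{ABZ} and Menzel \cite{Menzel} treat heterogeneous populations. Between these cases, Galichon, Kominers and Weber \cite{GKW} allow nonlinear frontiers, but require shocks that are separable across partners. Chiappori, Nguyen and Salani\'e \cite{CNS} note how little is known without separability. Dagsvik \cite{Dagsvik} allows pair-specific shocks and flexible contracts within an extreme-value specification. We know of no earlier limit theorem for general pair-specific nonlinear frontiers.

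Our proof counts equilibria. The idea of a first-moment count comes from Knuth's \cite{Knuth} formula for stable marriages, as used by Pittel. The idea of conditioning on the tight arcs comes from Karp \cite{Karp} and Dyer, Frieze and McDiarmid \cite{DFM}. We show that if one counts only those prices at which targets are indifferent between two offers, a mass balance identity cancels the exponential growth of the count, whatever the shape of the connection functions. The same identity orders the solutions of the limiting equations.

\section{The Random Equilibrium Flow Problem}\label{model}

\subsection{Formulation}

\paragraph{Network.} Let $(\mathcal Z,\mathcal A)$ be a finite bipartite network, with $\mathcal Z=\mathcal X\cup\mathcal Y$ and $\mathcal A\subseteq\mathcal X\times\mathcal Y$. Its nodes are called \emph{types}. They have masses $n_z>0$ with $\sum_xn_x=\sum_yn_y=1$, and exiting flows $q_x=-n_x$ and $q_y=n_y$.

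The market of size $N$ has a set $I$ of $N$ \emph{sources} and a set $J$ of $N$ \emph{targets}. Source $i$ has type $x(i)$ and supplies one unit. Target $j$ has type $y(j)$ and requires one unit. The number $N_z$ of agents of type $z$ satisfies $N_z/N\to n_z$. Agents $i$ and $j$ are \emph{neighbors} if $x(i)y(j)\in\mathcal A$.

\paragraph{Contracts, connection functions.} Let $\mathcal G$ be the Polish space of increasing homeomorphisms of $\R$, with locally uniform convergence. An element $G\in\mathcal G$ is a \emph{contract}: if the target pays $v$, the source receives $G(v)$. Each arc $xy$ carries an infinite Borel measure $\lambda_{xy}$ on $\mathcal G$ such that
\[
\Lambda_{xy}(u,v)=\lambda_{xy}\{G:G(v)>u\}
\]
is finite for all $u,v$. Thus $\Lambda_{xy}$ measures the contracts that earn a positive rent at prices $(u,v)$. It tends to $0$ as $u\to\infty$ or $v\to-\infty$, and to $\infty$ as $u\to-\infty$ or $v\to\infty$. We set $\lambda_{xy}=0$ if $xy\notin\mathcal A$.

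The contracts available to $i$ and $j$ form a Poisson process $\Pi_{ij}$ with intensity $\lambda_{x(i)y(j)}/N$, independently across pairs. Almost surely, only finitely many contracts earn a positive rent at any given prices. For neighbors, $G_{ij}=\max_{G\in\Pi_{ij}}G$ is therefore again an increasing homeomorphism. It is the connection function of the pair.

\subsection{Equilibrium}

\begin{definition}[{\bf Equilibrium}]
An equilibrium consists of a bijection $M:I\to J$, contracts $G_i\in\Pi_{iM(i)}$ and prices $p\in\R^{I\cup J}$ such that

(i) $p_i\ge G(p_j)$ for all $i$, $j$ and $G\in\Pi_{ij}$,

(ii) $p_i=G_i(p_{M(i)})$ for all $i$.
\end{definition}

These are the equilibria of \cite{GSV} for the connection functions $G_{ij}$ in which the flow is integral. A contract is \emph{tight} if (i) holds with equality.

\paragraph{Statistics.} The \emph{record} of source $i$ is
\[
\zeta_i=\big(x(i),\,y(M(i)),\,G_i,\,p_i,\,p_{M(i)}\big).
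\]
Let $\hat Q$ be the empirical distribution of the records. Its marginal $\hat\mu$ on the first three coordinates is the \emph{empirical flow}, which says how much is traded between each pair of types and under which contracts. The \emph{level} of the equilibrium is $\frac1N\sum_{i\in I}\tanh p_i\in(-1,1)$.

We fix a metric on $\mathcal G$ and compare distributions by the bounded Lipschitz distance $d$, which metrizes weak convergence. A statement holds \emph{with overwhelming probability} if, for some $\gamma>0$ and all large $N$, it fails with probability at most $e^{-\gamma N}$.

\section{The Limit of Equilibrium Flows}

\subsection{A Feasibility Condition}

As in \cite{GSV}, a set of types is \emph{retaining} if no arc leaves it. We use the strict form of the Hall condition imposed there.

\begin{assumption}\label{hall}
Every nonempty retaining set $S\ne\mathcal Z$ has $\sum_{z\in S}q_z>0$.
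\end{assumption}

It follows that the network is connected, and that every nonempty proper subset of $\mathcal X$ or of $\mathcal Y$ has strictly less mass than its set of neighbors. Hence, for large $N$,
\begin{equation}\label{stricthall}
\text{every nonempty proper set $J'\subset J$ has more than $|J'|$ neighbors.}
\end{equation}
We assume throughout that $N$ is this large.

\subsection{Conditions on Contracts}

The next two assumptions apply to every arc, whose index we suppress.

\begin{assumption}\label{strict}
If $\Lambda(u,v)>0$, $u'<u$ and $v'>v$, then $\Lambda(u',v)$ and $\Lambda(u,v')$ both exceed $\Lambda(u,v)$.
\end{assumption}

\begin{assumption}\label{regular}
There is a Borel family of finite measures $\kappa(u,v)$, carried by $\{G:G(v)=u\}$ and of total mass $\ell(u,v)$, such that $\lambda=\int\kappa(u,v)\,du$ for every $v$. Moreover:

[\ref{regular}.1] For every $v$, the map $\kappa$ is weakly continuous at $(u,v)$ for almost every $u$. For every $u$, $\ell(u,v)\to0$ as $v\to-\infty$.

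[\ref{regular}.2] For all $B,c>0$ there is an integrable function $L$ with
\[
\ell(u,v)\le L(u)\exp\big(c\Lambda(B,v)+c\Lambda(u+1,-B)\big).
\]
\end{assumption}

In particular $\lambda\{G:G(v)=u\}=0$, so $\Lambda$ is continuous. Integrating [\ref{regular}.2] shows that for all $B,c>0$ there is a constant $K$ with
\begin{equation}\label{growth}
\Lambda(u,v)\le K\exp\big(c\Lambda(B,v)+c\Lambda(u,-B)\big).
\end{equation}

\begin{remark}[{\bf A class of examples}]\label{examples}
Let $G=g-\xi$. Draw $g$ from any probability measure $\nu$ on the functions with $|g(0)|\le K$ and difference quotients in $[1/K,K]$. Give the cost $\xi$ the intensity $W'(\xi)\,d\xi$, where $W(\xi)=e^\xi$ or $W(\xi)=\xi_+^\alpha$ with $\alpha\ge1$. Then $\Lambda(u,v)=\int W(g(v)-u)\,\nu(dg)$, and Assumption \ref{strict} holds. The measure $\kappa(u,v)$ is the image of $W'(g(v)-u)\,\nu(dg)$ under $g\mapsto g-g(v)+u$. It is continuous wherever $\nu\{g(v)=u\}=0$, and [\ref{regular}.1] follows. Condition [\ref{regular}.2] follows from the bounds $\ell(u,v)\le W'(K+Kv_+-u)$, $\Lambda(u+1,-B)\ge W(-K-KB-u-1)$ and, for $v\ge0$, $\Lambda(B,v)\ge W(v/K-K-B)$.
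\end{remark}

\subsection{The Limit Result}

A \emph{profile} $F=(F_z)_{z\in\mathcal Z}$ assigns a probability distribution on $\R$ to each type. We write $U_x$ and $V_y$ for independent random variables with distributions $F_x$ and $F_y$, and set
\begin{equation}\label{hazards}
f_x(u)=\sum_yn_y\,\E\Lambda_{xy}(u,V_y),\qquad h_y(v)=\sum_xn_x\,\E\Lambda_{xy}(U_x,v).
\end{equation}
The profile is a \emph{solution} if
\begin{equation}\label{cavity}
\Pr\{U_x\le u\}=e^{-f_x(u)},\qquad \Pr\{V_y>v\}=e^{-h_y(v)}
\end{equation}
for all $x,y,u,v$. In words, each distribution is that of the best offer an agent receives when the agents on the other side hold independent reservation prices drawn from $F$. The \emph{level} of $F$ is $\sum_xn_x\E\tanh U_x$. Profiles are ordered by first-order stochastic dominance at every type.

With a solution we associate the measure on records
\begin{equation}\label{joint}
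Q^F(x,y,dG,du,dv)=n_xn_y\,e^{-f_x(G(v))}\,\lambda_{xy}(dG)\,\delta_{G(v)}(du)\,F_y(dv).
\end{equation}
We will see that it has mass one. Its marginal on the first three coordinates is
\begin{equation}\label{flow}
\mu^F(x,y,dG)=n_xn_y\Pr\{U_x\le G(V_y)\}\,\lambda_{xy}(dG).
\end{equation}

\begin{theorem}\label{curve}
Let Assumptions \ref{hall}--\ref{regular} hold. For every $\theta\in(-1,1)$ there is exactly one solution $F^\theta$ of level $\theta$. It is increasing and continuous in $\theta$. The associated distributions $Q^\theta$ and $\mu^\theta$ are continuous in $\theta$.
\end{theorem}

\begin{theorem}\label{limit}
Let Assumptions \ref{hall}--\ref{regular} hold, and let $\varepsilon>0$.

[\ref{limit}.1] Fix $\theta\in(-1,1)$. With overwhelming probability, there is an equilibrium with $d(\hat Q,Q^\theta)<\varepsilon$.

[\ref{limit}.2] Fix $\theta_0\in(0,1)$. With overwhelming probability, every equilibrium with level in $[-\theta_0,\theta_0]$ has $d(\hat\mu,\mu^\theta)<\varepsilon$ for some $\theta\in(-1,1)$.
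\end{theorem}

Statement [\ref{limit}.2] concerns flows and not prices, because one matching is typically supported by many price vectors. The $\theta$ it provides need not be the level of the equilibrium. The proofs occupy Sections \ref{order}--\ref{finish}. We first draw three consequences.

\begin{remark}[{\bf A matching function for pair-specific shocks}]
Take increasing bi-Lipschitz functions $g_{xy}$ and independent standard Gumbel variables $\epsilon_{ij}$, and let neighbors have $G_{ij}=g_{x(i)y(j)}+\epsilon_{ij}-\log N$. This is Remark \ref{examples} with $W(\xi)=e^\xi$. Here $f_x(u)=e^{s_x-u}$ for some numbers $s_x$, and the flow on arc $xy$ is
\[
\mu_{xy}=n_xn_y\int e^{g_{xy}(v)-s_x}e^{-h_y(v)}\,dh_y(v),\qquad h_y(v)=\sum_{x:xy\in\mathcal A}n_xe^{g_{xy}(v)-s_x}.
\]
System \eqref{cavity} reduces to the finitely many equations $\sum_y\mu_{xy}=n_x$ in the unknowns $s_x$. If the $g_{xy}$ are translations, this is the logit formula.
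\end{remark}

\begin{remark}[{\bf Transferable utility}]
If every contract is a translation, the solutions are translates of one another, and $\mu^\theta$ does not depend on $\theta$. Every equilibrium can be translated to level zero, so [\ref{limit}.2] covers all of them. With one arc and $\Lambda(u,v)=(v-u)_+$, the solution is logistic. Matched costs then have the limiting density $\xi\mapsto\Pr\{V-U\ge\xi\}$ on $\R_+$, whose mean is $\pi^2/6$, as in \cite{Aldous}.
\end{remark}

\begin{remark}[{\bf A continuum of limiting flows}]
Suppose that, on some arc, $\Lambda_{xy}(G(v),v)\to\infty$ as $v\to\infty$ for a set of contracts of positive measure. An example is $G(v)=\beta v-\xi$ in Remark \ref{examples}, with $\beta$ uniform on a nondegenerate compact interval of positive numbers, however short. Then $\mu^\theta$ is not constant.

To see this, note that the density in \eqref{flow} is positive for every $\theta$. As $\theta\to1$, each $U_x$ tends to infinity in probability, and hence so does each $V_y$. On the event $U_x\le G(V_y)$ we have $\Lambda_{xy}(U_x,V_y)\ge\Lambda_{xy}(G(V_y),V_y)$, while $n_xn_y\E\Lambda_{xy}(U_x,V_y)\le1$ by Section \ref{order}. The density therefore tends to zero on the given set. By [\ref{limit}.1], such a market has equilibria that differ in a positive fraction of their contracts.
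\end{remark}

\subsection{Mass Balance and the Order of Solutions}\label{order}

Call $h$ a \emph{hazard} if it is continuous, increases from $0$ to $\infty$, and is strictly increasing where it is positive. Put $h(-\infty)=0$. We will repeatedly use the following fact and its mirror image for decreasing functions:
\begin{equation}\label{principle}
\parbox{0.85\textwidth}{If $h$ is a hazard and $\Pr\{V>v\}=e^{-h(v)}$, then $h(V)$ is exponential with mean one. If $V'$ is stochastically above or below $V$ and $\E h(V')=1$, then $V'$ has the distribution of $V$.}
\end{equation}
For the second part, couple the variables by their quantiles. Then $h(V')=h(V)>0$ almost surely, so $V'=V$.

For any profile, the definitions \eqref{hazards} give the \emph{mass balance identity}
\begin{equation}\label{balance}
\sum_xn_x\,\E f_x(U_x)=\sum_{x,y}n_xn_y\,\E\Lambda_{xy}(U_x,V_y)=\sum_yn_y\,\E h_y(V_y).
\end{equation}

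Let $F$ be a solution. For some $B,c>0$ and every arc, $h_y\ge2c\Lambda_{xy}(B,\cdot)$ and $f_x\ge2c\Lambda_{xy}(\cdot,-B)$. By \eqref{cavity}, $e^{c\Lambda_{xy}(B,V_y)}$ and $e^{c\Lambda_{xy}(U_x,-B)}$ have means at most $2$. By \eqref{growth}, $f_x$ and $h_y$ are finite. Dominated convergence and Assumption \ref{strict} now show that each $h_y$ is a hazard and each $f_x$ is the mirror image of one. All three sums in \eqref{balance} thus equal one, and the middle sum is the mass of $Q^F$.

\begin{lemma}\label{chain}
Any two solutions are ordered, and distinct solutions have distinct levels.
\end{lemma}

\paragraph{Proof.}
Let $F$ and $F'$ be solutions. Let $\bar F$ be their least upper bound, whose distribution functions are the pointwise minima, and let $\bar f,\bar h$ be given by \eqref{hazards} for $\bar F$. Then
\[
\max(f_x,f'_x)\le\bar f_x\le f_x+f'_x,\qquad \bar h_y\le\min(h_y,h'_y).
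\]
These functions are finite, so \eqref{principle} applies to them. The profile $F^+$ that they define through the right sides of \eqref{cavity} satisfies $F^+\ge\bar F$. Since $\bar f_x$ decreases and $\bar h_y$ increases,
\[
\E\bar f_x(\bar U_x)\ge\E\bar f_x(U_x^+)=1,\qquad \E\bar h_y(\bar V_y)\le\E\bar h_y(V_y^+)=1.
\]
By \eqref{balance} these are all equalities, and by \eqref{principle} $F^+=\bar F$. Hence $\bar F$ is a solution.

Fix $y$. We now have $\bar h_y=\min(h_y,h'_y)$, so we may suppose that $\bar h_y(v)=h_y(v)$ along a sequence $v\to\infty$. For each neighbor $x$ of $y$, couple $U_x\le\bar U_x$. Almost surely, $\Lambda_{xy}(\bar U_x,v)=\Lambda_{xy}(U_x,v)$ along the sequence, and both sides are eventually positive. Assumption \ref{strict} gives $\bar F_x=F_x$. The same reasoning shows that whenever $\bar F$ and $F$ agree at a type, they agree at its neighbors. The network is connected, so $\bar F=F$, that is, $F\ge F'$.

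If the levels are equal, the ordered distributions agree at every source type, and then by \eqref{cavity} at every target type.\done

\begin{lemma}\label{closed}
A monotone sequence of solutions $F^k$ lying between two solutions converges to a solution $F$, and $Q^{F^k}\to Q^F$.
\end{lemma}

\paragraph{Proof.}
Couple the profiles by their quantiles. The two bounding solutions dominate the integrands in \eqref{hazards}, so $f^k\to f$ and $h^k\to h$. The limits are continuous and the convergence is locally uniform. Thus \eqref{cavity} passes to the limit. The densities $e^{-f^k_x(G(V^k_y))}$ in \eqref{joint} converge pointwise and the total mass is always one. Scheff\'e's lemma gives $Q^{F^k}\to Q^F$.\done

\subsection{Equilibria of the Finite Market}

The next lemma is the decomposition lemma of Demange and Gale \cite{DG}.

\begin{lemma}\label{sign}
For two equilibria with matchings $M,M'$ and prices $p,p'$, the sign of $p-p'$ is constant on each cycle formed by $M$ and $M'$. A pair matched in both counts as a cycle.
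\end{lemma}

\paragraph{Proof.}
If $p_i>p'_i$ and $j=M(i)$, then $G_i(p_j)=p_i>p'_i\ge G_i(p'_j)$, so $p_j>p'_j$. If also $j=M'(k)$, then $p_k\ge G'_k(p_j)>G'_k(p'_j)=p'_k$. A positive sign therefore travels around the cycle. By symmetry, so does a negative sign.\done

\bigskip

Fix a ground source $0\in I$. An equilibrium is \emph{rooted} if its contracts extend to a spanning tree of tight contracts in which $M(0)$ is a leaf and every other target has exactly two neighbors, its partner being the one farther from $0$. The next lemma combines known ideas: existence with a given ground price \cite{NS,GSV}, the structure of extreme equilibria \cite{DG,AJM}, and the perturbation behind strongly feasible trees \cite{Cunningham}.

\begin{lemma}\label{ground}
Almost surely, for every $t\in\R$ there is a rooted equilibrium with $p_0=t$. Its price vector $p(t)$ is unique, nondecreasing and continuous in $t$. Every price tends to $\pm\infty$ as $t\to\pm\infty$.
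\end{lemma}

\paragraph{Proof.}
Give every target mass $1+1/(2N)$, source $0$ mass $3/2$, and every other source mass $1$. Given source prices, let target $j$ divide its mass among the neighbors that minimize $G_{ij}^{-1}(p_i)$, and let $p_j$ be this minimum. Fix $p_0=t$ and confine the other source prices to $[-K,K]$. Kakutani's theorem gives prices and a division such that a source $i\ne0$ is overdemanded only if $p_i=K$, and underdemanded only if $p_i=-K$.

Let $K\to\infty$ along a sequence on which all prices converge in $[-\infty,\infty]$. Suppose the set $S$ of sources whose prices tend to $\infty$ is nonempty. Eventually it is chosen only by targets whose neighbors all lie in $S$. By \eqref{stricthall} there are at most $|S|-1$ of them, so a member of $S$ is underdemanded, which is impossible. Suppose the set $S$ of sources whose prices tend to $-\infty$ is nonempty. Eventually it receives the whole mass of its neighbors, who number at least $|S|$. A member of $S$ is then overdemanded, which is also impossible. Hence all markets clear for large $K$.

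The resulting flow uses only tight pairs. A nonempty set $J'$ of targets therefore has at least $|J'|$ tight neighbors, and more than $|J'|$ unless $0$ is among them. Hall's theorem gives a tight perfect matching $M$. Explore from $0$, moving from a source to its tight neighbors and from a target to its partner. The tight neighbors of the unreached targets are all partners of those targets, and do not include $0$. So every target is reached, and the exploration produces the required tree.

Let $p'$ be any equilibrium price vector with $p'_0\le t$. If $p'_i>p_i$ for a source $i\neq 0$, Lemma \ref{sign} gives $p'_{M(i)}>p_{M(i)}$. Condition (i) then gives $p'_k>p_k$ for the next source $k$ on the tree path to $0$. Continuing, we obtain $p'_0>t$, a contradiction. Thus $p'\le p$, which proves uniqueness and monotonicity.

Finally, there are finitely many trees on the agents. Through the functions $G_{ij}$, each expresses every price as an increasing homeomorphism of $t$, and it yields a rooted equilibrium on a closed set of values of $t$. These sets cover $\R$, and the remaining claims follow.\done

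\bigskip

We next bound the prices. For $u\in\R^I$, let
\[
h^u_y(v)=\frac1N\sum_{i\in I}\Lambda_{x(i)y}(u_i,v),\qquad H^u_y((v,\infty))=e^{-h^u_y(v)}.
\]
If the sources charge the fixed prices $u$, then $H^u_y$ is the distribution of the cheapest offer to a target of type $y$. Let $\mathcal H(B,c)$ be the set of families $H=(H_y)$ of probability measures on $[-\infty,\infty)$ such that, for every arc $xy$,
\begin{equation}\label{moderate}
H_y([-B,\infty))\ge c,\qquad \int e^{c\Lambda_{xy}(B,v)}H_y(dv)\le2.
\end{equation}
Here and below, $\Lambda$ and $\kappa$ are zero at $v=-\infty$. The set $\mathcal H(B,c)$ is weakly compact and grows with $B$. We call $u$ \emph{$(B,c)$-moderate} if $H^u\in\mathcal H(B,c)$.

\begin{lemma}\label{tight}
For all $\theta_0<1$ and $\varepsilon>0$ there are $B,c>0$ such that, with overwhelming probability, every equilibrium with level in $[-\theta_0,\theta_0]$ satisfies the following.

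[\ref{tight}.1] At most $\varepsilon N$ prices lie outside $[-B+1,B-1]$.

[\ref{tight}.2] All $u$ sufficiently near $(p_i)_{i\in I}$ are $(B,c)$-moderate.
\end{lemma}

\paragraph{Proof.}
The bound on the level gives a number $b_0$ such that a fixed positive fraction of the sources have prices at most $b_0$. Let $\eta$ be small. Choose $b_0<b_1<\dots<b_{2|\mathcal Y|+2}$ so that, on every arc,
\[
\eta^2\Lambda_{xy}(b_r,b_{r+1})>2,\qquad\Lambda_{xy}(b_{r+1},b_r)<\eta/2.
\]
Two events have overwhelming probability. First, for each arc $xy$, any $\eta N$ sources of type $x$ and any $\eta N$ targets of type $y$ share a contract with $G(b_{r+1})>b_r$. The union bound for this is $4^Ne^{-2N}$. Second, fewer than $\eta N$ contracts in the market have $G(b_r)>b_{r+1}$, since their number is Poisson with mean at most $\eta N/2$.

Given an equilibrium, let $S_r$ be the set of target types with at least $\eta N$ prices above $b_r$. These sets decrease, so $S_r=S_{r+2}=:S$ for some $r$. Let $\partial S$ be the set of neighbors of $S$. By the first event, each type in $\partial S$ has fewer than $\eta N$ prices at or below $b_{r+1}$. Using the second event for the middle inequality,
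\begin{align*}
N\sum_{x\in\partial S}n_x-O(\eta N)&\le\#\{i:p_i>b_{r+1}\}\\
&\le\#\{j:p_j>b_r\}+\eta N\le N\sum_{y\in S}n_y+O(\eta N).
\end{align*}
For small $\eta$, Assumption \ref{hall} forces $S=\mathcal Y$ or $S=\emptyset$. The former contradicts the choice of $b_0$. In the latter case, only $O(\eta N)$ prices exceed $b_{r+1}$. Reflecting prices and exchanging the two sides gives the lower bound, and [\ref{tight}.1] follows.

Take $B$ so large that at least half of each type is priced in $[-B+1,B-1]$. For $u$ near the source prices, $h^u_y\ge\frac13n_x\Lambda_{xy}(B,\cdot)$. This gives the second condition in \eqref{moderate} when $c\le\min_xn_x/6$.

For the first condition, fix a set $J'$ of at least $N_y/2$ targets of type $y$. For each neighboring source $i$, let $w_i$ be the largest value of $G(-B)$ among its contracts with $J'$. The variables $|J'|\Lambda_{x(i)y}(w_i,-B)/N$ are independent and exponential with mean one. Their sum exceeds $4N$ with probability at most $2^Ne^{-2N}$, and there are at most $2^N$ sets $J'$. We may therefore take $J'$ to be the targets of type $y$ priced at $-B$ or more. Then $p_i\ge w_i$, so $h^u_y(-B)\le8N/N_y+1$ for $u$ near the source prices. This gives the first condition for small $c$.\done

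\subsection{Counting Fixed Points}\label{count}

Let $R\subset I$ contain at most one source. Take an injection $M:I\setminus R\to J$ and contracts $G_i\in\Pi_{iM(i)}$. For $u\in\R^I$ and $i\notin R$, let
\[
v_i(u)=\min\big\{G^{-1}(u_k):k\in I,\ G\in\Pi_{kM(i)},\ G\ne G_i\big\},\qquad\Phi_i(u)=G_i(v_i(u)).
\]
Thus $v_i(u)$ is the best alternative offer to the partner of $i$, and $\Phi_i(u)$ is the most that $i$ can charge under $G_i$. Both are continuous and nondecreasing in $u$. The source attaining the minimum is the \emph{parent} $\pi(i)$. If $R=\emptyset$, then $u$ is the vector of source prices of an equilibrium with these contracts exactly when $u\le\Phi(u)$.

We count fixed points of $\Phi$ after rounding, which avoids differentiating the contracts. Throughout, $\delta$ is the reciprocal of a positive integer.

\begin{definition}[{\bf Rounded Fixed Point}]
Given $B$, a $\delta$-fixed point consists of $R$, $M$, $(G_i)$ and $u$ such that $u_i\in N^{-1}\mathbb Z\cap[-B,B]$ for $i\in R$, and
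\[
u_i\in\delta\mathbb Z,\qquad u_i-\delta<\Phi_i(u)\le u_i\qquad\text{for }i\notin R.
\]
Its records are $\zeta_i=(x(i),y(M(i)),G_i,\Phi_i(u),v_i(u))$ for $i\notin R$, and $\hat Q$ is their empirical distribution.
\end{definition}

\begin{lemma}\label{key}
Fix $B,c,\varepsilon>0$. With overwhelming probability, there are arbitrarily small $\delta$ for which every $(B,c)$-moderate $\delta$-fixed point satisfies the following.

[\ref{key}.1] There is a solution $F$ with $d(\hat Q,Q^F)<\varepsilon$.

[\ref{key}.2] No sequence $i,\pi(i),\pi(\pi(i)),\dots$ contains $\varepsilon N$ distinct sources $k$ with $u_k\in[-B,B]$.
\end{lemma}

\paragraph{Proof.}
We show that the expected number of moderate $\delta$-fixed points violating either statement is at most $e^{-\gamma N}$, for all large $N$ and uniformly over small $\delta$. By Fatou's lemma, the probability that violations occur for all sufficiently small $\delta$ obeys the same bound. We treat [\ref{key}.1] here, in three steps, and [\ref{key}.2] in Appendix \ref{paths}.

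Write $\mathcal H=\mathcal H(B,c)$. For $H\in\mathcal H$ and a bounded continuous function $\psi$ on records, define
\begin{align*}
f^H_x(a)&=\sum_yn_y\int\Lambda_{xy}(a,v)\,H_y(dv),\\
r^\psi_x(a;H,\delta)&=e^{-f_x^H(a+\delta)}\sum_yn_y\iint\psi(x,y,G,a,v)\,\kappa_{xy}(a,v;dG)\,H_y(dv).
\end{align*}
By \eqref{growth} and \eqref{moderate}, $f^H_x$ is finite and $f_x^H\ge cn_y\Lambda_{xy}(\cdot,-B)$. It decreases from $\infty$ to $0$, and $r^1_x(\cdot\,;H,0)$ is the density of the distribution function $e^{-f^H_x}$. Hence $\int\psi\,dQ^H_x=\int r_x^\psi(a;H,0)\,da$ defines a probability measure $Q^H_x$. The mixture $Q^H=\sum_xn_xQ^H_x$ is given by \eqref{joint} with $H_y$ in place of $F_y$.

\medskip\noindent\emph{Step 1: the first moment.}
Let $O\subseteq\mathcal H$ and $\psi\ge0$. We claim that
\begin{equation}\label{moment}
\E\sum\mathbf 1_{\{H^u\in O\}}\prod_{i\notin R}\psi(\zeta_i)\le e^{o(N)}\sum_{R,\,u_R}\int\mathbf 1_{\{H^u\in O\}}\prod_{i\notin R}r^\psi_{x(i)}(a_i;H^u,\delta)\,da.
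\end{equation}
The sum on the left is over $\delta$-fixed points. On the right, $a$ ranges over $\R^{I\setminus R}$, and $u_i$ is $a_i$ rounded up to $\delta\mathbb Z$. The term $o(N)$ depends only on the population sizes.

Fix $R$, $M$ and $u$. The contracts of different targets are independent. By Mecke's formula \cite[Chapter 4]{LP}, summing over $G_i\in\Pi_{iM(i)}$ amounts in expectation to integrating $G_i$ against its intensity, while the remaining contracts keep their Poisson distribution. So $v_i(u)$ has distribution $H^u_y$, where $y=y(M(i))$, and source $i$ contributes the factor
\[
\frac1N\int_{u_i-\delta}^{u_i}\iint\psi(x(i),y,G,a_i,v)\,\kappa_{x(i)y}(a_i,v;dG)\,H^u_y(dv)\,da_i.
\]
Summing over $u$ joins these intervals into an integral over all $a$.

The product of the factors depends on $M$ only through the types $y(M(i))$. Each assignment of types arises from at most $\prod_yN_y!$ injections, and Stirling's formula gives
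\[
N^{-|I\setminus R|}\prod_yN_y!\le e^{-N+o(N)}\prod_{i\notin R}n_{y(M(i))}.
\]
We may then enlarge the sum to all assignments of types, after which it factors over sources. It remains to distribute the factor $e^{-N}$. By mass balance and \eqref{principle},
\[
\sum_{i\in I}f^{H^u}_{x(i)}(u_i)=N\sum_yn_y\int h^u_y\,dH^u_y=N.
\]
Since $u_i\le a_i+\delta$ and $f^{H^u}_x$ is nonnegative and nonincreasing, it follows that $e^{-N}\le\prod_{i\notin R}\exp(-f^{H^u}_{x(i)}(a_i+\delta))$. This proves \eqref{moment}.

\medskip\noindent\emph{Step 2: concentration.}
Apply [\ref{regular}.2] with the constant $c\min_yn_y/2$. We obtain an integrable $L$ such that, for all $H\in\mathcal H$ and $0\le\delta\le1$,
\begin{equation}\label{envelope}
e^{-f_x^H(a+\delta)}\ell_{xy}(a,v)\le L(a)\,e^{c\Lambda_{xy}(B,v)/2}.
\end{equation}
By \eqref{moderate}, the last factor has second moment at most $2$ under $H_y$. So it is uniformly integrable, and $|r^\psi_x|$ is bounded by a constant multiple of $L(a)$.

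Fix $H^*\in\mathcal H$. By [\ref{regular}.1] and Fubini's theorem, for almost every $a$ the map $\kappa_{xy}(a,\cdot)$ is continuous $H_y^*$-almost everywhere. For such $a$, uniform integrability and \eqref{growth} give
\[
r^\psi_x(a;H,\delta)\to r^\psi_x(a;H^*,0)\qquad\text{as }(H,\delta)\to(H^*,0).
\]
By dominated convergence, $Q^H$ is continuous in $H$. Moreover, as a neighborhood $O$ shrinks to $H^*$ and $\delta_0\to0$,
\begin{equation}\label{bracket}
\limsup\int\sup_{H\in O,\ \delta\le\delta_0}r^\psi_x(a;H,\delta)\,da\le\int\psi\,dQ_x^{H^*}\qquad(\psi\ge0).
\end{equation}
The supremum need only be taken over the countably many $H^u$ with $u$ rational, so it is measurable.

Let $\varphi$ be continuous with $|\varphi|\le1$, and let $\eta>0$. On records of source type $x$, put $\tilde\varphi=\varphi-\int\varphi\,dQ_x^{H^*}$ and $\psi=e^{\eta\tilde\varphi}$. Hoeffding's lemma gives $\int\psi\,dQ_x^{H^*}\le e^{\eta^2/2}$. Choose $O$ and $\delta_0$ so that the integral on the left of \eqref{bracket} is at most $e^{3\eta^2/4}$ for every $x$. There are polynomially many choices of $(R,u_R)$. By \eqref{moment}, the expected number of $\delta$-fixed points with $H^u\in O$ and $\sum_i\tilde\varphi(\zeta_i)\ge\eta N$ is at most $e^{-\eta^2N/4+o(N)}$.

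The same applies to $-\varphi$. Shrink $O$ so that $\int\varphi\,dQ^H$ varies by less than $\eta$ on it, and cover $\mathcal H$ by finitely many such sets. We conclude that the expected number of moderate $\delta$-fixed points with
\[
\Big|\int\varphi\,d\hat Q-\int\varphi\,dQ^{H^u}\Big|>3\eta
\]
is exponentially small, uniformly over small $\delta$.

\medskip\noindent\emph{Step 3: identification.}
Let $\varphi_1,\varphi_2,\dots$ be continuous functions, bounded by one, that determine weak convergence. We claim there is an $m$ such that a moderate $\delta$-fixed point satisfies [\ref{key}.1] whenever $N\ge m$, $\delta\le1/m$, and the integrals of $\varphi_1,\dots,\varphi_m$ under $\hat Q$ and $Q^{H^u}$ differ by at most $1/m$. By Step 2, this suffices.

Otherwise, take a counterexample for each $m$. Along a subsequence, $H^u\to H\in\mathcal H$, and so $\hat Q\to Q^H$. The empirical distribution of the $u_i$ of type $x$ converges to the distribution $F_x$ with distribution function $e^{-f_x^H}$. Define $h_y$ from these $F_x$ by \eqref{hazards}. It is finite by \eqref{growth} and the lower bound on $f^H_x$, so it is a hazard. Let $F_y$ have survival function $e^{-h_y}$.

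Fatou's lemma gives $\liminf h^u_y\ge h_y$, so $H_y$ is stochastically below $F_y$, and $\int h_y\,dH_y\le1$. On the other hand, mass balance gives
\[
\sum_yn_y\int h_y\,dH_y=\sum_xn_x\int f_x^H\,dF_x=1.
\]
By \eqref{principle}, $H_y=F_y$ for every $y$. Thus $F$ is a solution and $\hat Q\to Q^F$, a contradiction.\done

\subsection{From Fixed Points to Equilibria}\label{finish}

The prices $p(t)$ may respond very steeply to the ground price $t$, so we cannot simply restrict $t$ to a grid. We instead move the ground to a source whose price already lies on the grid.

\begin{lemma}\label{attain}
Fix $\theta\in(-1,1)$ and $0<\varepsilon<1-|\theta|$. With overwhelming probability, there is an equilibrium whose level is within $\varepsilon$ of $\theta$, whose tight contracts form a tree, and which has $d(\hat Q,Q^F)<6\varepsilon$ for some solution $F$.
\end{lemma}

\paragraph{Proof.}
By Lemma \ref{ground}, some $p(t)$ has level $\theta$. Choose an integer $B_0$ with $1-\tanh B_0<\varepsilon$. Raise $t$ until, for the first time, some source $w$ has a price in $N^{-1}\mathbb Z\cap[-B_0,B_0]$. No source's value of $\tanh p_i$ changes by more than $\max\{1/N,1-\tanh B_0\}$, so for large $N$ the level stays within $\varepsilon$ of $\theta$. Take the rooted equilibrium at these prices $p$.

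A spanning tree of contracts and a rational price at one source determine all prices. Since $\lambda_{xy}\{G:G(v)=u\}=0$, Mecke's formula shows that almost surely no further contract is tight at any price vector obtained in this way. The tight contracts at $p$ are therefore exactly those of the tree.

Delete the leaf $M(0)$, set $R=\{w\}$, and match each remaining target with its tree neighbor farther from $w$. This changes the matching only along the tree path from $0$ to $w$. For the new matching, the minimum defining $v_i(p)$ is attained by a single contract, and $\pi(i)$ is the next source on the way to $w$.

Set $u_w=p_w$. Compute the other source prices successively along the tree, rounding each up to $\delta\mathbb Z$. As $\delta\to0$ they converge to the $p_i$, so for small $\delta$ the minimizing contracts are unchanged. We have thus constructed $\delta$-fixed points for all small $\delta$.

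Take $B\ge B_0$ and $c$ from Lemma \ref{tight}, applied with $\theta_0=|\theta|+\varepsilon$. For small $\delta$ these fixed points are moderate, and Lemma \ref{key} applies to some of them. By [\ref{key}.2] and [\ref{tight}.1], the path from $0$ to $w$ contains at most $2\varepsilon N$ sources. Off that path, the records converge to those of the equilibrium as $\delta\to0$. The claim now follows from [\ref{key}.1].\done

\paragraph{Proof of Theorem \ref{curve} and of [\ref{limit}.1].}
The level is the integral of a function bounded by one and with Lipschitz constant one. The solution in Lemma \ref{attain} therefore has level within $7\var\relax\epsilon$ of $\theta$, and so the levels of solutions are dense in $(-1,1)$. By Lemmas \ref{chain} and \ref{closed}, each level is attained exactly once, and $F^\theta$ is increasing. Lemma \ref{closed} also shows that $F^\theta$ and $Q^\theta$ are continuous from both sides. This proves Theorem \ref{curve}. Lemma \ref{attain} and the continuity of $Q^\theta$ give [\ref{limit}.1].\done

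\paragraph{Proof of [\ref{limit}.2].}
We raise the prices of a given equilibrium while holding its contracts fixed. Either the prices come to rest at a fixed point, or they pass through those of a reference equilibrium, in which case the two matchings nearly agree.

By Lemma \ref{tight}, choose $b$ so that every equilibrium with level in $[-\theta_0,\theta_0]$ has at most $\varepsilon N$ prices above $b$. Apply Lemma \ref{attain} at a fixed level near one and with a small tolerance. We obtain a reference equilibrium $(M^*,(G_i^*),p^*)$ whose tight contracts form a tree, whose empirical flow is within $\varepsilon$ of some $\mu^\theta$, and which has at most $\varepsilon N$ source prices at or below $b$. By Lemma \ref{tight}, it has at most $\varepsilon N$ prices above some constant $b^*$.

Choose $\theta_1\in(\theta_0,1)$ so that any $u\in\R^I$ of level at least $\theta_1$ has at most $\varepsilon N$ coordinates at or below $b^*$. Take $B$ and $c$ from Lemma \ref{tight} for $\theta_1$, and consider only the values of $\delta$ supplied by Lemma \ref{key}. All these events hold together with overwhelming probability.

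Let $(M,(G_i),p)$ be any equilibrium with level in $[-\theta_0,\theta_0]$, and let $\Phi$ be its map, with $R=\emptyset$. Start from the source prices rounded up to $\delta\mathbb Z$. As long as the level of $u$ is below $\theta_1$ and some $i$ has $\Phi_i(u)>u_i$, raise such a $u_i$ by $\delta$. Since $p_i\le\Phi_i(p)$ and $\Phi$ is monotone, at every stage
\begin{equation}\label{invariant}
u_i-\delta<\Phi_i(u)\qquad\text{for all }i.
\end{equation}

The vectors visited are bounded, uniformly over small $\delta$. Indeed, they lie above the original prices, and the level bounds their smallest coordinate from above. By \eqref{invariant}, an upper bound on $u_k$ gives one on $u_i$ whenever $k$ is a neighbor of $M(i)$. By \eqref{stricthall}, this relation connects any source to any other. The process therefore stops. By \eqref{invariant}, any limit of visited vectors as $\delta\to0$ is the vector of source prices of an equilibrium with the contracts $(G_i)$. There are two cases.

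\begin{itemize}
\item For arbitrarily small $\delta$, the process stops below level $\theta_1$. It then stops at $\delta$-fixed points. A subsequence converges to equilibrium prices with level in $[-\theta_0,\theta_1]$. By [\ref{tight}.2] these fixed points are eventually moderate. Their empirical flow is $\hat\mu$, so [\ref{key}.1] gives $d(\hat\mu,\mu^\theta)<\varepsilon$ for some $\theta$.

\item For arbitrarily small $\delta$, the process reaches level $\theta_1$. Let $\bar u$ be a limit of the final vectors. All but $4\varepsilon N$ sources satisfy
\[
p_i\le b<p_i^*\le b^*<\bar u_i.
\]
For such a source, the process visits a vector with $|u_i-p_i^*|\le\delta$. Taking a limit gives an equilibrium with the contracts $(G_k)_{k\in I}$ in which $i$ has price $p_i^*$. By Lemma \ref{sign}, its prices agree with $p^*$ on the whole cycle of $M$ and $M^*$ through $i$. All contracts on that cycle are then tight at $p^*$. Those contracts belong to a tree, so $M(i)=M^*(i)$ and $G_i=G_i^*$. Hence $d(\hat\mu,\mu^\theta)<9\varepsilon$ for some $\theta$.
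\end{itemize}
Since $\varepsilon$ was arbitrary, this completes the proof of Theorem \ref{limit}.\done

\appendix

\section{Appendix: Paths of Parents}\label{paths}

We prove [\ref{key}.2], using the notation of Section \ref{count}. For fixed $u$, a target of type $y$ receives its best offer in $dv$ from source $k$ with probability
\[
\frac1N\,H_y^u((v,\infty))\,\Lambda_{x(k)y}(u_k,dv).
\]
Here $\Lambda(u,dv)$ is the atomless Stieltjes measure of $\Lambda(u,\cdot)$. In particular, parents are almost surely unique for all rational $u$. Define
\[
P_{xx'}(a;u',H,\delta)=e^{-f_x^H(a+\delta)}\sum_yn_y\int\ell_{xy}(a,v)\,H_y((v,\infty))\,\Lambda_{x'y}(u',dv).
\]
Repeat Step 1 with $\psi=1$, keeping track of parents. The factor of source $i$ in \eqref{moment} splits as
\begin{equation}\label{split}
r^1_{x(i)}(a_i;H^u,\delta)=\sum_{k\in I}\frac1NP_{x(i)x(k)}(a_i;u_k,H^u,\delta),
\end{equation}
where the $k$th term is the \emph{weight} of the event $\pi(i)=k$. We will group similar sources into bins, and show that a long path must return to a source it has already visited.

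\paragraph{Continuity.} By \eqref{moderate}, $H_y((v,\infty))\le2e^{-c\Lambda_{xy}(B,v)}$ for every arc $xy$. Take the geometric mean of these bounds for $x$ and $x'$, and combine it with \eqref{envelope}:
\[
e^{-f_x^H(a+\delta)}\ell_{xy}(a,v)H_y((v,\infty))\le2L(a)\,e^{-c\Lambda_{x'y}(B,v)/2}.
\]
By \eqref{growth}, $\Lambda_{x'y}(u',v)\le Ke^{c\Lambda_{x'y}(B,v)/4}$ for $u'\in[-B,B]$. The last exponential in the display is therefore at most a constant times
\[
e^{-c\Lambda_{x'y}(B,v)/8}\big(1+\Lambda_{x'y}(u',v)\big)^{-3/2}.
\]
So $P$ is bounded by a constant multiple of $L(a)$, and the contribution of large $v$ is uniformly small.

Let $(u',H,\delta)\to(u^*,H^*,0)$. On each interval $[-\infty,T]$, the measures $\Lambda_{x'y}(u',dv)$ converge weakly to an atomless measure. The monotone functions $H_y((v,\infty))$ converge off a countable set. For almost every $a$, $\ell_{xy}(a,\cdot)$ is continuous almost everywhere for the limiting measure. Hence, for almost every $a$, $P_{xx'}(a;\cdot)$ is continuous at $(u^*,H^*,0)$.

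\paragraph{Bins.} Fix $H^*\in\mathcal H$ and $\eta=\varepsilon^2/8$. By dominated convergence and compactness, we can partition $\mathcal X\times[-B,B]$ into finitely many bins $\beta$, each within one type, and choose a neighborhood $O$ of $H^*$ and a $\delta_0>0$, with two properties. First, the oscillation $\omega_{x\beta}(a)$ of $P_{xx'}(a;u',H,\delta)$ over $(x',u')\in\beta$, $H\in O$ and $\delta\le\delta_0$ has integral at most $\eta$. As before, only the countably many values that can occur are included. Second, the integral on the left of \eqref{bracket}, with $\psi=1$, is at most $1+\eta$.

Fix the number $N_\beta$ of sources in each bin. There are polynomially many possibilities. In \eqref{split}, raise the weight of each binned source $k$ to the supremum for its bin, and leave the other weights unchanged. The total weight of source $i$ increases by at most $\sum_\beta(N_\beta/N)\omega_{x(i)\beta}(a_i)$. The product of the total weights therefore has integral at most $(1+2\eta)^N\le e^{\varepsilon^2N/4}$.

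\paragraph{Collisions.} For fixed $a$, normalize the new weights to probabilities. Parents are then independent, and a parent known to lie in bin $\beta$ is uniform in that bin. Start from a given source and draw successive parents, stopping at the first repetition or on reaching $R$. Let $D_\beta$ count the draws so far in bin $\beta$. A further draw in that bin is new with probability at most $1-D_\beta/N_\beta\le e^{-D_\beta/N_\beta}$. Hence
\[
\mathbf 1_{\{\text{no repetition}\}}\exp\Big(\sum_\beta\frac{D_\beta(D_\beta-1)}{2N_\beta}\Big)
\]
is a nonnegative supermartingale starting at one, where the sum is over nonempty bins.

If [\ref{key}.2] fails, then from some starting source $\sum_\beta D_\beta$ reaches $\varepsilon N-1$ without repetition. Since $\sum_\beta N_\beta\le N$ and $D_\beta\le N_\beta$, the Cauchy--Schwarz inequality makes the exponent at least $\varepsilon^2N/2-O(1)$. By the maximal inequality, this has probability at most $Ne^{-\varepsilon^2N/2+O(1)}$.

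The expected number of violating fixed points with $H^u\in O$ is thus at most $e^{-\varepsilon^2N/4+o(N)}$, uniformly over $\delta\le\delta_0$. Finitely many such sets $O$ cover $\mathcal H$. This completes the proof of Lemma \ref{key}.\done

\end{document}
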